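\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Seff}{S_{\rm eff}}
\newcommand{\I}{\mathcal I}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{C\arabic{assump}}

\title{A Short Proof of Semiparametric Efficiency\\
for the Inner Envelope in Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Kang and Liu \cite{MKL} extended the inner envelope of Su and Cook \cite{SC} to a model defined by one independence relation and one conditional independence relation. Their main theorem asserts that the root of a nonparametrically estimated score equation attains the semiparametric efficiency bound. We show that the printed theorem is vacuous, because its assumptions cannot be met, and that its efficient score omits a term. We then give a short, self-contained proof of the intended conclusion, with the correct bound, in all dimensions and under assumptions that can be met. The score is estimated differently, by ridge regression on Gaussian features in place of kernel density estimation. With this change the proof reduces to a second moment computation, the uniqueness of Fourier transforms and the contraction principle.
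\end{abstract}

\section{Introduction}

\subsection{Background}
Envelope methods began with the work of Cook, Li and Chiaromonte \cite{CLC} on the regression of a response $Y\in\R^r$ on regressors $X\in\R^p$ in the model
\begin{equation}\label{eq:lm}
Y=\beta X+\varepsilon,
\end{equation}
where $\varepsilon$ is normal and independent of $X$. When some linear combinations of the responses carry no information on $\beta$, discarding them reduces variance. The inner envelope of Su and Cook \cite{SC} splits $\R^r$ into three orthogonal subspaces, and can reduce variance when no combination can be discarded outright.

Ma, Kang and Liu \cite{MKL} observed that the three subspaces make sense without \eqref{eq:lm}, and studied their estimation along the lines of Ma and Zhu \cite{MZ}. Their main result \cite[Theorem 2]{MKL} concerns global efficiency. They derive a formula for the efficient score, insert kernel estimates of three densities, their derivatives and several regression functions, and solve the resulting equation. The argument uses uniform convergence rates for these estimates, bounds for degenerate U-statistics, stochastic equicontinuity and the general theory of extremum estimators. We know of no other proof.

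\subsection{Our Contributions}
Taken literally, \cite[Theorem 2]{MKL} has a proof of a few lines, because its assumptions are contradictory (Proposition \ref{prop:empty}). Its intended content is that a regular estimator, obtained from an estimated efficient score equation without any working model, attains the efficiency bound. We prove this in Theorem \ref{thm:main}, for every $r$ and $p$ and all dimensions of the subspaces. We assume neither an initial estimator nor convergence rates for nuisance estimators.

Besides having different assumptions, our theorem departs from the printed one in two ways. First, the bound is corrected. The covariance stated in \cite{MKL} can be smaller than that of every regular estimator (Proposition \ref{prop:example}). It is correct under an additivity condition that includes model \eqref{eq:lm}, and there we obtain exactly the stated limit law (Proposition \ref{prop:score}). Second, we estimate the score in another way, and we do not claim that the plug-in estimator of \cite{MKL} is efficient. Section \ref{sec:problem} explains why we do not keep it.

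The simplification comes from never using a formula for the efficient score. The two relations that define the model say that two covariances of Gaussian features vanish. The products of centered features span the orthogonal complement of the nuisance tangent space, so the efficient score is a limit of ridge regressions on them. The normal equations of these regressions involve only moments of the features and their derivatives. The one nonparametric step left is a least squares projection on functions of $X$, which does not depend on the parameter.

These ingredients have known sources. Regularized generalized method of moments (GMM) with a continuum of moments is due to Carrasco and Florens \cite{CF00}, and Bennett and Kallus \cite{BK} developed a kernel version for conditional moment restrictions. The principle that spanning implies efficiency appears in \cite{N04,CF14}. The closest uses of these ideas are those of Poirier \cite{P17}, for models with independence restrictions, and Starck \cite{St}, for independent component analysis. Measuring dependence and conditional dependence by covariances of features goes back to \cite{Da,Gr,FBJ,Zh}. Lemma \ref{lem:res} is a Hilbert space version of the argument of Donald and Newey \cite{DN} for partially linear regression; see also \cite{NR,SP}. The model, its parametrization and its nuisance tangent space are from \cite{MKL}. Our contribution is the combined argument and the corrections. The proof invokes no theorem from any of these papers.

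Section \ref{sec:pre} recalls the model and examines the printed theorem. Section \ref{sec:semi} gives our assumptions and an initial estimator. Section \ref{sec:eff} states the main theorem, and Sections \ref{sec:comp} and \ref{sec:disc} discuss computation and limitations. The whole proof is in Section \ref{sec:proofs}. The appendix proves the three propositions, which the main proof does not use.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The data $(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert space or operator norm, $G^*$ for an adjoint, and $C$ for constants that do not depend on $n$. The space $L_2^0$ consists of the square integrable real functions of $(Y,X)$ with mean zero.

The Hilbert tensor product satisfies $\langle a\otimes b,a'\otimes b'\rangle=\langle a,a'\rangle\langle b,b'\rangle$. For square integrable functions, $a\otimes b$ is the function $a(s)b(t)$. We may also regard $a\otimes b$ as the operator $v\mapsto\langle b,v\rangle a$, and the operator norm of a tensor is at most its Hilbert norm. For $n$-tuples $f,g$ of Hilbert space elements, put
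\[
\|f\|_n^2=\frac1n\sum_i\|f_i\|^2,\qquad [f,g]=\frac1n\sum_i f_i\otimes g_i .
\]
A function of $(y,x)$ is identified with the tuple of its sample values, and an $n\times n$ matrix acts by $(Lf)_i=\sum_kL_{ik}f_k$. If $L$ is an orthogonal projection matrix, then
\begin{equation}\label{eq:basic}
\|[f,g]\|\le\|f\|_n\|g\|_n,\qquad \|Lf\|_n\le\|f\|_n,\qquad [Lf,Lg]=[Lf,g]=[f,Lg].
\end{equation}
By Chebyshev's inequality, the mean of $n$ independent copies of a square integrable Hilbert-valued variable is within $O_p(n^{-1/2})$ of its expectation.

\subsection{Review: The Semiparametric Inner Envelope and Its Efficiency Bound}\label{sec:review}
The three subspaces have known dimensions $u$, $d$ and $r-u-d$. They are parametrized by $\theta=(\gamma,b)\in\R^q$, $q\ge1$, where $\gamma$ is an $(r-u)\times u$ matrix and $b$ is an $(r-u-d)\times d$ matrix. Applying Gram--Schmidt to the columns of
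$\left(\begin{smallmatrix}I&0\\ \gamma&I\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}I&0\\ b&I\end{smallmatrix}\right)$
gives orthogonal matrices $(\Gamma,\Gamma_0)$ and $(B,B_0)$. The subspaces are spanned by the three blocks of $R_\theta=(\Gamma,\Gamma_0B,\Gamma_0B_0)$, an orthogonal matrix that is smooth in $\theta$. Write
\[
Z_\theta=R_\theta\T Y=(U_\theta,V_\theta,W_\theta),\qquad T_\theta=(V_\theta,W_\theta).
\]
The model requires the following at the true value $\theta=\theta_0$; these are Conditions $3^*$ and $4^*$ of \cite{MKL}.
\begin{condition}\label{c:1} $W_\theta\indep X$. \end{condition}
\begin{condition}\label{c:2} $U_\theta\indep T_\theta\mid X$. \end{condition}
\noindent We omit the subscript $\theta$ at $\theta_0$. The two conditions imply $W\indep(U,X)$. The conditional density of $Y$ given $X$ is $\rho=\rho_{\theta_0}$, where
\[
\rho_\theta(y\mid x)=\eta(R_\theta\T y\mid x),\qquad
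\eta(z\mid x)=\eta_1(z_1\mid x)\,\eta_2(z_2\mid z_3,x)\,\eta_3(z_3).
\]
The nuisance parameters are $\eta_1,\eta_2,\eta_3$ and the law of $X$.

The family $\rho_\theta$ is differentiable in quadratic mean at $\theta_0$, with score $S\in(L_2^0)^q$, if
\begin{equation}\label{eq:dqm}
\E\int\Big\{\sqrt{\rho_\theta}-\sqrt\rho-\tfrac12(\theta-\theta_0)\T S\sqrt\rho\Big\}^2dy=o(|\theta-\theta_0|^2),
\end{equation}
where the expectation is over $X$. Multiplying a nuisance factor by $1+ts$, with $s$ bounded and suitably centered, gives a path with score $s$. These scores generate the nuisance tangent space $\Lambda=\Lambda_1+\dots+\Lambda_4\subset L_2^0$, where
\begin{align*}
\Lambda_1&=\{s(U,X):\E(s\mid X)=0\},&\Lambda_2&=\{s(T,X):\E(s\mid W,X)=0\},\\
\Lambda_3&=\{s(W):\E s=0\},&\Lambda_4&=\{s(X):\E s=0\}.
\end{align*}
The efficient score $\Seff$ is the coordinatewise projection of $S$ on the orthogonal complement $\Lambda^\perp$ in $L_2^0$, and $\I=\E(\Seff\Seff\T)$.

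The meaning of the bound is standard \cite[Theorem 25.20, Lemmas 25.23 and 25.25]{vdV}. If $\I$ is nonsingular, the limit law of any regular estimator has covariance at least $\I^{-1}$. An estimator is regular with limit law $\mathcal N(0,\I^{-1})$ if and only if
\begin{equation}\label{eq:eff}
\sqrt n(\hat\theta-\theta_0)=\I^{-1}\frac1{\sqrt n}\sum_i\Seff(Y_i,X_i)+o_p(1).
\end{equation}

\subsection{Problem: The Printed Theorem and Its Score}\label{sec:problem}
We first restate the score of \cite{MKL} in our notation. Fix a coordinate $\theta_l$ and let $A=(\partial_lR_\theta)\T R_\theta$ at $\theta_0$. This matrix is skew-symmetric, and we name its blocks after the parts of $Z$. Let $(\ell_U,\ell_T)=\nabla_z\log\eta(Z\mid X)$ and $\ell_3=\nabla\log\eta_3(W)$, and put
\[
\mu=\E(U\mid X)-\E U,\qquad \delta=\E(V\mid W,X)-\E(V\mid W).
\]
Under their convention $\E Y=0$, the score in \cite[Section 4.1]{MKL} has coordinates
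\begin{equation}\label{eq:old}
S^\circ_l=\ell_U\T A_{UT}\{T-\E(T\mid X)\}+\ell_T\T A_{TU}\{U-\E(U\mid X)\}
+\ell_3\T(A_{WU}\mu+A_{WV}\delta).
\end{equation}
Their Theorem 2 asserts, under Assumptions A1--A5, that the root of a kernel version of $\sum_iS^\circ(Y_i,X_i)=0$ is asymptotically normal with covariance $\{\E(S^\circ S^{\circ\mathsf T})\}^{-1}$, and that this matrix is the bound.

Assumption A3 requires a bandwidth $h$ with
\[
nh^8\to0,\qquad nh^{2(1+s)}\to\infty,\qquad s=p+\max(u,r-u).
\]
Assumption A1 requires the densities to be bounded away from zero and their logarithms to be smooth in $\theta$ near $\theta_0$. We read the first requirement as applying on the supports, and the second as applying on one neighborhood for all observations. This reading matters only in the exceptional case below.

\begin{proposition}\label{prop:empty}
No bandwidth satisfies Assumption A3 unless $(r,p,u)=(2,1,1)$. In that case one of the three subspaces is zero, and no distribution in the model satisfies Assumption A1. Hence \cite[Theorem 2]{MKL} holds vacuously.
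\end{proposition}

Changing the assumptions is not enough, as a model with normal errors shows.

\begin{proposition}\label{prop:example}
Let $X$ be uniform on $[-1,1]$ and let $W,\varepsilon_1,\varepsilon_2$ be standard normal, all independent. Put $Y=(X+\varepsilon_1,\,XW+\varepsilon_2,\,W)\T$, $u=d=1$ and $\theta_0=0$. Then Conditions \ref{c:1}--\ref{c:2} and Assumptions \ref{a:dqm}--\ref{a:smooth} below hold, and
\[
\I^{-1}=\operatorname{diag}(3,\tfrac32,\tfrac32),\qquad
\{\E(S^\circ S^{\circ\mathsf T})\}^{-1}=\operatorname{diag}(3,\tfrac32,1).
\]
Thus no regular estimator has the covariance asserted in \cite{MKL}.
\end{proposition}

There is also a difficulty with the equation itself. For a coordinate of $b$, formula \eqref{eq:old} reduces to $\ell_3\T A_{WV}\delta$. The proofs in \cite{MKL} recompute $\delta$ at each $\theta$. Then $\E(\delta\mid W_\theta)=0$, so this coordinate has mean zero at every $\theta$. The population equation therefore has a singular Jacobian whenever $b$ is present. This is our reason for estimating the score in another way.

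\section{A Moment Approach to the Inner Envelope}\label{sec:semi}

\subsection{Target parameters and assumptions}
We estimate $\theta_0$ using two deterministic tuning sequences, a cell width $h>0$ and a ridge penalty $\lambda>0$.

\begin{assump}[Existence of the bound]\label{a:dqm}
Relation \eqref{eq:dqm} holds and $\I$ is nonsingular.
\end{assump}
\begin{assump}[Identifiability]\label{a:id}
A known compact set $\Theta$ contains $\theta_0$, and no other point of $\Theta$ satisfies Conditions \ref{c:1}--\ref{c:2}.
\end{assump}
\begin{assump}[Smoothness in the regressors]\label{a:smooth}
$X$ takes values in a bounded cube. For a known integer $m>p/4$, the density $\rho(y\mid x)$ is $m$ times continuously differentiable in $x$ on this cube, and
\[
\int(1+|y|)^4\sup_x|\partial_x^\nu\rho(y\mid x)|\,dy<\infty\qquad(0\le|\nu|\le m).
\]
\end{assump}
\begin{assump}[Tuning]\label{a:tune}
$nh^{4m}\to0$, $nh^p\to\infty$, $\lambda\to0$ and $\epsilon_n/\lambda^2\to0$, where
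\[
\epsilon_n=\sqrt n\,h^{2m}+(nh^p)^{-1/2}.
\]
\end{assump}

Assumptions \ref{a:dqm} and \ref{a:id} say only that the bound and the target are well defined. Assumption \ref{a:smooth} replaces the smoothness conditions of \cite{MKL}. It asks for no lower bound on a density, no derivatives in $y$ and no density for $X$. Assumption \ref{a:tune} holds with $h=n^{-2/(4m+p)}$ and $\lambda=\epsilon_n^{1/3}$. For $m=2$ it keeps the condition $nh^8\to0$ of \cite{MKL} and weakens $nh^{2(1+s)}\to\infty$ to $nh^p\to\infty$, which allows every $r$ and all $p\le7$.

\subsection{A generalized method of moments estimator}
For $z\in\R^k$, define the feature $\Phi(z)\in L_2(\R^k)$ by $\Phi(z)(t)=(2/\pi)^{k/4}e^{-|t-z|^2}$, with $\Phi=1$ if $k=0$. Then $\|\Phi(z)\|=1$, each derivative of $\Phi$ is bounded in norm, and $\Phi(z)\otimes\Phi(z')=\Phi(z,z')$. For a finite signed measure $Q$,
\begin{equation}\label{eq:fourier}
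\int\Phi\,dQ=0\quad\Longrightarrow\quad Q=0,
\end{equation}
because the integral is the convolution of $Q$ with a function whose Fourier transform has no zeros. We use two pairs of features,
\[
f_{1\theta}=\Phi(U_\theta,X),\quad g_{1\theta}=\Phi(T_\theta),\qquad
f_{2\theta}=\Phi(W_\theta),\quad g_{2\theta}=\Phi(X).
\]
At $\theta_0$ the first pair is independent given $X$, and the second pair is independent.

Divide $\R^p$ into cubes of side $h$. Let $H_1$ be the orthogonal projection of $\R^n$ on the vectors $(\pi(X_i))_{i\le n}$, where $\pi$ is a polynomial of degree less than $m$ on each cube. Let $H_2$ be the orthogonal projection on the constant vectors, and put $L_j=I-H_j$. The sample moment is the pair of residual covariances
\[
\hat M(\theta)=\big([L_jf_{j\theta},L_jg_{j\theta}]\big)_{j=1,2}\ \in\
\mathcal H=L_2(\R^{r+p})\oplus L_2(\R^{r-u-d+p}).
\]

\begin{theorem}\label{thm:gmm}
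Let $\check\theta$ minimize $\|\hat M(\theta)\|$ over $\Theta$. Under Conditions \ref{c:1}--\ref{c:2} and Assumptions \ref{a:dqm}--\ref{a:tune}, $\check\theta-\theta_0=O_p(n^{-1/2})$.
\end{theorem}

The next section reweights the same moment to reach the bound.

\section{Semiparametric Efficiency}\label{sec:eff}

\subsection{Efficient Score}
When working with the pair $j=1$ we write $\bar f=\E(f\mid X)$, and with the pair $j=2$ we write $\bar f=\E f$. In both cases $\tilde f=f-\bar f$. At $\theta_0$, define the bounded $\mathcal H$-valued variable
\[
\psi=(\tilde f_1\otimes\tilde g_1,\ \tilde f_2\otimes\tilde g_2).
\]
Let $\E_{UX}$ denote conditional expectation given $(U,X)$, and similarly for other variables. Put
\[
\Pi_1=I-\E_{UX}-\E_{TX}+\E_X,\qquad \Pi_2=\E_{WX}-\E_W-\E_X+\E .
\]

\begin{lemma}\label{lem:span}
Under Conditions \ref{c:1}--\ref{c:2}, $\Pi_1+\Pi_2$ is the orthogonal projection of $L_2^0$ on $\Lambda^\perp$, and $\{\langle v,\psi\rangle:v\in\mathcal H\}$ is a dense subspace of $\Lambda^\perp$.
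\end{lemma}

The projection formula is also in \cite{MKL}. The density statement is the part that our estimator uses. Define
\begin{equation}\label{eq:G}
\Sigma=\E(\psi\otimes\psi),\qquad D=\E(\psi S\T)=\E(\psi\Seff\T),\qquad G=(\Sigma+\lambda I)^{-1}D .
\end{equation}
Here $D$ and $G$ map $\R^q$ to $\mathcal H$, and the two forms of $D$ agree by Lemma \ref{lem:span}. The vector $G^*\psi$ is the population ridge regression of $\Seff$ on $\psi$. Although $S$ is unknown, $D$ can be estimated, because it is the limit of $-\partial_\theta\hat M(\theta_0)$.

For comparison with \cite{MKL}, we record the explicit form of the score.

\begin{proposition}\label{prop:score}
Suppose Conditions \ref{c:1}--\ref{c:2} hold, $\eta_1,\eta_2,\eta_3$ are positive and continuously differentiable in $z$, and $\E\{(1+|Z|^2)(1+|\nabla_z\log\eta|^2)\}<\infty$. Suppose also that $\E(V\mid W=w,X=x)$ and $\E(V\mid W=w)$ are continuously differentiable in $w$. Then \eqref{eq:dqm} holds and
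\[
S_{{\rm eff},l}=S_l^\circ+\dv_w(A_{WV}\delta).
\]
In particular, $\Seff=S^\circ$ if $\E(V\mid W,X)$ is the sum of a function of $W$ and a function of $X$, as it is in model \eqref{eq:lm}.
\end{proposition}

The derivation in \cite{MKL} loses the divergence at the step $\E(\partial_\theta\log\eta_2\mid W,X)=0$. That identity can fail because the conditioning argument of $\eta_2$ also moves with $\theta$.

\subsection{Globally efficient estimator}
Let $\tau$ be the nearest-point projection of a Hilbert space on its ball of radius $2$ about the origin. We estimate the quantities in \eqref{eq:G} by
\begin{gather*}
\hat\psi_i=\big(\tau\{(L_jf_{j\check\theta})_i\}\otimes\tau\{(L_jg_{j\check\theta})_i\}\big)_{j=1,2},\\
\hat\Sigma=[\hat\psi,\hat\psi],\qquad \hat D=-\partial_\theta\hat M(\check\theta),\qquad
\hat G=(\hat\Sigma+\lambda I)^{-1}\hat D,
\end{gather*}
and put $\hat\I=\hat G^*\hat D$. The estimated efficient score equation is the system of $q$ equations
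\begin{equation}\label{eq:score}
\hat G^*\hat M(\theta)=0 .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Conditions \ref{c:1}--\ref{c:2} and Assumptions \ref{a:dqm}--\ref{a:tune} hold. With probability tending to one, \eqref{eq:score} has exactly one solution $\hat\theta$ with $|\hat\theta-\check\theta|\le\lambda^2$. This solution satisfies \eqref{eq:eff}. Hence it is regular and attains the semiparametric efficiency bound:
\[
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\{\E(\Seff\Seff\T)\}^{-1}\big).
\]
Moreover, $\hat\I\to\I$ in probability.
\end{theorem}

\section{Computational Considerations}\label{sec:comp}
The proof shows that, with probability tending to one, iterating
\begin{equation}\label{eq:N}
N(\theta)=\theta+\hat\I^{-1}\hat G^*\hat M(\theta)
\end{equation}
from $\check\theta$ converges to $\hat\theta$. The first iterate already satisfies \eqref{eq:eff}.

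Only finite matrices are needed. If $\Psi:\R^n\to\mathcal H$ has columns $\hat\psi_i$, then
\[
\lambda(\hat\Sigma+\lambda I)^{-1}=I-\Psi(\Psi^*\Psi+n\lambda I)^{-1}\Psi^* .
\]
Thus $\|\hat M\|$ and $N$ can be computed from the inner products $\langle\Phi(z),\Phi(z')\rangle=e^{-|z-z'|^2/2}$ and their derivatives.

\section{Summary and Discussion}\label{sec:disc}
The efficiency bound for the semiparametric inner envelope can be attained without estimating any density. Smoothing is needed only in $X$, so the tuning conditions do not involve the number of responses.

The result has several limitations. The dimensions $u$ and $d$ are known, the regressors are bounded, and the tuning sequences are deterministic. Computing $\check\theta$ is a nonconvex problem, and we have not studied finite-sample behavior. We have also not reproved the companion result on working models \cite[Theorem 3]{MKL}, whose population equation has the singular Jacobian described in Section \ref{sec:problem}. The aims of that result are asymptotic normality in general and efficiency at a working model. Under our assumptions, Theorem \ref{thm:main} achieves both without a working model.

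\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:span}}
Condition \ref{c:2} gives $\E_{UX}\E_{TX}=\E_{TX}\E_{UX}=\E_X$. So for square integrable $s$, the variable $\Pi_1s$ has mean zero given $(U,X)$ and given $(T,X)$, and it lies in $\Lambda^\perp$. Since $W\indep(U,X)$, the variable $\Pi_2s$ has mean zero given $W$ and given $(U,X)$. As a function of $(W,X)$, it is also orthogonal to $\Lambda_2$, so it lies in $\Lambda^\perp$. For $s\in L_2^0$,
\[
s-\Pi_1s-\Pi_2s=(\E_{UX}-\E_X)s+(\E_{TX}-\E_{WX})s+\E_Ws+\E_Xs\in\Lambda .
\]
This proves the first assertion.

The same independence relations give $\psi=(\Pi_1\Phi(U,X,T),\,\Pi_2\Phi(W,X))$, so every $\langle v,\psi\rangle$ lies in $\Lambda^\perp$. Suppose $s\in\Lambda^\perp$ is orthogonal to all of them. The $\Pi_j$ are self-adjoint, so
\[
\E\{(\Pi_1s)\Phi(U,X,T)\}=0,\qquad \E\{(\Pi_2s)\Phi(W,X)\}=0 .
\]
In each equation $\Pi_js$ is a function of the argument of $\Phi$. By \eqref{eq:fourier}, $\Pi_1s=\Pi_2s=0$, and hence $s=0$. \qed

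\subsection{Two lemmas on the sample moment}
From now on the hypotheses of Theorem \ref{thm:main} hold, and $n$ is large enough that $h,\lambda\le1$. Then $n^{-1/2}\le\epsilon_n$ and $h^m=(\sqrt nh^{2m}\cdot n^{-1/2})^{1/2}\le\epsilon_n$.

Call a Hilbert-valued function $f(y,x)$ \emph{admissible} if it is $m$ times continuously differentiable in $x$ and $\|\partial_x^\nu f\|\le C(1+|y|)$ for $0\le|\nu|\le m$. The features $f_{j\theta},g_{j\theta}$ and their first derivatives in $\theta$ are admissible.

\begin{lemma}\label{lem:res}
Fix $j\in\{1,2\}$, write $L=L_j$, and let $f,g$ be admissible. Then
\begin{itemize}
\item[(a)] $\|Lf-\tilde f\|_n=O_p(\epsilon_n)$;
\item[(b)] $[Lf,Lg]=\E(\tilde f\otimes\tilde g)+O_p(\epsilon_n)$;
\item[(c)] $[Lf,Lg]=[\tilde f,\tilde g]+O_p(\epsilon_n/\sqrt n)$, provided that $f\indep g\mid X$ if $j=1$, and $f\indep g$ if $j=2$.
\end{itemize}
\end{lemma}

\begin{proof}
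Take $j=1$, write $H=H_1$, and let $\E'$ denote expectation given $X_1,\dots,X_n$. By Assumption \ref{a:smooth}, $\E'\|\tilde f_i\|^2\le C$, and $\bar f(x)=\int f(y,x)\rho(y\mid x)\,dy$ has bounded derivatives up to order $m$. On each cube of side $h$, the function $\bar f$ is within $Ch^m$ of a Taylor polynomial of degree $m-1$. The matrix $L$ annihilates these piecewise polynomials, and at most $Ch^{-p}$ cubes contain data. Therefore
\begin{equation}\label{eq:two}
\|L\bar f\|_n\le Ch^m,\qquad \sum_{i,k}H_{ik}^2=\operatorname{rank}H\le Ch^{-p}.
\end{equation}
The same bounds hold for $g$.

(a) Given the regressors, the $\tilde f_i$ are independent and centered, so $\E'\|H\tilde f\|_n^2\le C/(nh^p)$. Now use $Lf-\tilde f=L\bar f-H\tilde f$.

(b) By (a) and \eqref{eq:basic}, $[Lf,Lg]=[\tilde f,\tilde g]+O_p(\epsilon_n)$. Since $\E|Y|^4<\infty$, the sample mean $[\tilde f,\tilde g]$ is within $O_p(n^{-1/2})$ of its expectation.

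(c) By \eqref{eq:basic},
\[
[Lf,Lg]-[\tilde f,\tilde g]=[L\bar f,L\bar g]+[L\bar f,\tilde g]+[\tilde f,L\bar g]-[\tilde f,H\tilde g].
\]
The first term has norm at most $Ch^{2m}$. Given the regressors, the second and third are means of independent centered variables, with conditional second moments at most $Ch^{2m}/n$. For the fourth, all $2n$ variables $\tilde f_i,\tilde g_k$ are conditionally independent and centered. Hence
\[
\E'\langle\tilde f_i\otimes\tilde g_k,\tilde f_{i'}\otimes\tilde g_{k'}\rangle
=\E'\langle\tilde f_i,\tilde f_{i'}\rangle\,\E'\langle\tilde g_k,\tilde g_{k'}\rangle
\]
vanishes unless $(i,k)=(i',k')$, and
\[
\E'\|[\tilde f,H\tilde g]\|^2\le Cn^{-2}\sum_{i,k}H_{ik}^2\le Cn^{-2}h^{-p}.
\]
All four terms are therefore $O_p(\epsilon_n/\sqrt n)$.

For $j=2$, repeat the argument with $\E'=\E$. The bounds \eqref{eq:two} hold because $L_2\bar f=0$ and $H_2$ has rank one.
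\end{proof}

\begin{lemma}\label{lem:M}
The sample moment has the following properties.
\begin{itemize}
\item[(a)] The first and second derivatives of $\hat M$ are $O_p(1)$, uniformly on bounded sets.
\item[(b)] $\sqrt n\,\hat M(\theta_0)=n^{-1/2}\sum_i\psi_i+O_p(\epsilon_n)=O_p(1)$.
\item[(c)] $\partial_\theta\hat M(\theta_0)=-D+O_p(\epsilon_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On bounded sets of $\theta$, the features and their first two $\theta$-derivatives have norm at most $C(1+|y|)^2$. The $L_j$ do not depend on $\theta$. So \eqref{eq:basic} bounds the derivatives in question by $Cn^{-1}\sum_i(1+|Y_i|)^4$.

(b) Apply Lemma \ref{lem:res}(c), and note that $\psi$ is bounded with $\E\psi=0$.

(c) Put $\psi_\theta=((f_{j\theta}-\bar f_j)\otimes(g_{j\theta}-\bar g_j))_{j=1,2}$, with the centerings held at their values for $\theta_0$. Let a dot denote a partial derivative at $\theta_0$. Since $\E(\tilde f\otimes\tilde g)=\E(f\otimes\tilde g)=\E(\tilde f\otimes g)$, Lemma \ref{lem:res}(b) gives
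\[
[L_j\dot f_j,L_jg_j]+[L_jf_j,L_j\dot g_j]
=\E(\dot f_j\otimes\tilde g_j+\tilde f_j\otimes\dot g_j)+O_p(\epsilon_n).
\]
By dominated convergence, this says that $\partial_\theta\hat M(\theta_0)=\partial_\theta\E\psi_\theta|_{\theta_0}+O_p(\epsilon_n)$.

Now $\psi_\theta$ is a fixed bounded function of $(Z_\theta,X)$, and the law of $(Z_\theta,X)$ under $\rho_\theta$ does not depend on $\theta$. Hence $\psi_\theta$ has mean zero under $\rho_\theta$. Writing $\rho_\theta-\rho=2\sqrt\rho(\sqrt{\rho_\theta}-\sqrt\rho)+(\sqrt{\rho_\theta}-\sqrt\rho)^2$, we obtain from \eqref{eq:dqm} and the Cauchy--Schwarz inequality that
\[
\E\int|\rho_\theta-\rho-(\theta-\theta_0)\T S\rho|\,dy=o(|\theta-\theta_0|).
\]
It follows that
\[
0=\E\psi_\theta+\E(\psi_\theta S\T)(\theta-\theta_0)+o(|\theta-\theta_0|).
\]
As $\theta\to\theta_0$, we have $\psi_\theta\to\psi$ boundedly, so $\E(\psi_\theta S\T)\to D$. Thus $\partial_\theta\E\psi_\theta|_{\theta_0}=-D$.
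\end{proof}

\subsection{Proof of Theorem \ref{thm:gmm}}
By Lemma \ref{lem:res}(b), $\hat M(\theta)$ converges in probability for each $\theta$ to
\[
M(\theta)=\big(\E(\tilde f_{j\theta}\otimes\tilde g_{j\theta})\big)_{j=1,2}
=\Big(\int\Phi\,d(Q_j-Q_j')\Big)_{j=1,2}.
\]
Here $Q_1$ is the law of $(U_\theta,X,T_\theta)$, and $Q_1'$ is obtained by drawing $U_\theta$ and $T_\theta$ independently from their conditional laws given $X$. Likewise, $Q_2$ is the law of $(W_\theta,X)$ and $Q_2'$ is the product of its marginals. By \eqref{eq:fourier} and Assumption \ref{a:id}, the only zero of $M$ in $\Theta$ is $\theta_0$. The function $M$ is continuous by dominated convergence. Lemma \ref{lem:M}(a) and a finite net make the convergence uniform on $\Theta$. Hence $\check\theta\to\theta_0$ in probability.

The map $D$ is injective. Indeed, if $Da=0$, then $a\T\Seff\in\Lambda^\perp$ is orthogonal to every $\langle v,\psi\rangle$. It vanishes by Lemma \ref{lem:span}, and so $a=0$ by Assumption \ref{a:dqm}. Lemma \ref{lem:M} and the definition of $\check\theta$ give
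\[
\|\{D+o_p(1)\}(\check\theta-\theta_0)\|=\|\hat M(\check\theta)-\hat M(\theta_0)\|
\le2\|\hat M(\theta_0)\|=O_p(n^{-1/2}).
\]
An injective linear map on $\R^q$ is bounded below, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: the ridge regression approximates the efficient score.}
The $l$th column of $G$ minimizes $\E(S_{{\rm eff},l}-\langle v,\psi\rangle)^2+\lambda\|v\|^2$ over $v\in\mathcal H$. By Lemma \ref{lem:span}, a fixed $v$ makes the first term as small as we please, so the minimum tends to zero as $\lambda\to0$. Thus $\E|G^*\psi-\Seff|^2\to0$. Since $G^*\psi-\Seff$ is centered,
\begin{equation}\label{eq:step1}
\frac1{\sqrt n}\sum_iG^*\psi_i=\frac1{\sqrt n}\sum_i\Seff(Y_i,X_i)+o_p(1),\qquad
G^*D=\E(G^*\psi\,\Seff\T)\to\I .
\end{equation}

\emph{Step 2: estimating $G$ has no first-order effect.}
Theorem \ref{thm:gmm} and Lemma \ref{lem:M} give $\hat D-D=O_p(\epsilon_n)$. By \eqref{eq:basic}, Theorem \ref{thm:gmm} and Lemma \ref{lem:res}(a),
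\[
\|L_jf_{j\check\theta}-\tilde f_j\|_n\le\|f_{j\check\theta}-f_j\|_n+\|L_jf_j-\tilde f_j\|_n=O_p(\epsilon_n),
\]
and the same holds for $g_j$. The map $\tau$ is $1$-Lipschitz, is bounded by $2$, and fixes $\tilde f_j$ and $\tilde g_j$. Hence $\|\hat\psi-\psi\|_n=O_p(\epsilon_n)$, and $\hat\Sigma=[\psi,\psi]+O_p(\epsilon_n)=\Sigma+O_p(\epsilon_n)$.

Both $\Sigma$ and $\hat\Sigma$ are positive semidefinite, so the two ridge inverses have norm at most $1/\lambda$. Therefore $\|G\|\le C/\lambda$ and
\[
\hat G-G=(\hat\Sigma+\lambda I)^{-1}\{\hat D-D-(\hat\Sigma-\Sigma)G\}=O_p(\epsilon_n/\lambda^2)=o_p(1).
\]
Since also $\epsilon_n\|G\|\to0$, Lemma \ref{lem:M}(b) and \eqref{eq:step1} yield
\begin{equation}\label{eq:step2}
\sqrt n\,\hat G^*\hat M(\theta_0)=\frac1{\sqrt n}\sum_i\Seff(Y_i,X_i)+o_p(1),\qquad
\hat\I=\I+o_p(1).
\end{equation}

\emph{Step 3: solving the equation.}
The statements in this step hold with probability tending to one. The matrix $\hat\I$ is invertible, and the solutions of \eqref{eq:score} are the fixed points of the map $N$ in \eqref{eq:N}. By \eqref{eq:step2}, expansion \eqref{eq:eff} holds with $N(\theta_0)$ in place of $\hat\theta$.

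Let $\mathcal B$ be the closed ball of radius $\lambda^2$ about $\check\theta$. It contains $\theta_0$, because $n^{-1/2}=o(\lambda^2)$. By Lemma \ref{lem:M}(a), uniformly on $\mathcal B$,
\[
\partial_\theta N(\theta)=\hat\I^{-1}\hat G^*\{\partial_\theta\hat M(\theta)-\partial_\theta\hat M(\check\theta)\}
=O_p(\lambda^{-1}\cdot\lambda^2).
\]
So $N$ has Lipschitz constant $\kappa=o_p(1)$ on $\mathcal B$. For $\theta\in\mathcal B$,
\[
|N(\theta)-\check\theta|\le2\kappa\lambda^2+|N(\theta_0)-\check\theta|=o_p(\lambda^2).
\]
Thus $N$ is a contraction of $\mathcal B$ into itself and has exactly one fixed point $\hat\theta$ there. From $|\hat\theta-N(\theta_0)|\le\kappa|\hat\theta-\theta_0|$ we get
\[
|\hat\theta-N(\theta_0)|\le\frac{\kappa}{1-\kappa}\,|N(\theta_0)-\theta_0|=o_p(n^{-1/2}).
\]
This proves \eqref{eq:eff}, and the central limit theorem gives the limit law. The first iterate also satisfies \eqref{eq:eff}, since $|N(\check\theta)-N(\theta_0)|\le\kappa|\check\theta-\theta_0|=o_p(n^{-1/2})$. \qed

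\appendix
\section{Proofs of the Propositions}
We use one standard criterion \cite[Lemma 7.6]{vdV}. If the square root of a density is continuously differentiable in $\theta$ at every observation, and the Fisher information is finite and continuous in $\theta$, then the family is differentiable in quadratic mean, with the usual score.

\begin{proof}[Proof of Proposition \ref{prop:empty}]
If $nh^8\to0$, then eventually $h\le1$. For $s\ge3$ this gives $nh^{2(1+s)}\le nh^8\to0$. So Assumption A3 forces $p+\max(u,r-u)\le2$. Since $q\ge1$ implies $r\ge2$, only $(r,p,u)=(2,1,1)$ remains.

In that case, fix $x$. The set $F=\{z:\eta(z\mid x)>0\}$ is a product $F_1\times F_2\subset\R^2$. It has positive area, and the lower bound in Assumption A1 makes the area finite. For $\log\rho_\theta$ to be defined on the support of $\rho$ for all $\theta$ near $\theta_0$, small rotations must map $F$ into itself. Hence all rotations do. If $F$ contains a point of norm $t>0$, it contains the circle of radius $t$. Being a product, it then contains $[-t,t]^2$, and so a point of norm $\sqrt2\,t$. Iterating gives $F=\R^2$, a contradiction.
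\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Conditions \ref{c:1}--\ref{c:2} hold by construction. Given $X=x$, the response is nondegenerate normal, with mean and covariance polynomial in $x\in[-1,1]$. This gives Assumption \ref{a:smooth} for every $m$, and \eqref{eq:dqm} by the criterion above.

Given $X$, the variable $c\T Y$ has mean $c_1X$ and variance $c_1^2+c_2^2+(c_2X+c_3)^2$. It is independent of $X$ only if $c_1=c_2=0$. So Condition \ref{c:1} forces $W_\theta=\pm W$ and $U_\theta=c_1U+c_2V$ for some $c_1,c_2$. Since $\operatorname{Cov}(U_\theta,W\mid X)=c_2X$, Condition \ref{c:2} forces $c_2=0$. Thus $\theta=0$, which gives Assumption \ref{a:id}.

We have $\nabla_z\log\eta=(-\varepsilon_1,-\varepsilon_2,X\varepsilon_2-W)$. The derivatives of $Z_\theta$ at $0$ in $\gamma_1,\gamma_2,b$ are $(V,-U,0)$, $(W,0,-U)$ and $(0,W,-V)$. Taking inner products,
\[
S=\begin{pmatrix}-XW\varepsilon_1\\ XW-X\varepsilon_1\varepsilon_2\\ X(W^2-1)\end{pmatrix}
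+\begin{pmatrix}X\varepsilon_2\\ -X^2\varepsilon_2\\ -X^2W\varepsilon_2-X(\varepsilon_2^2-1)\end{pmatrix}.
\]
The entries of the second vector lie in $\Lambda_2$. The map $\Pi_1$ fixes $XW\varepsilon_1$ and $X\varepsilon_1\varepsilon_2$, and $\Pi_2$ fixes $XW$ and $X(W^2-1)$, so these four variables lie in $\Lambda^\perp$. The first vector is therefore $\Seff$. Since $\E X^2=1/3$, we get $\I=\operatorname{diag}(1,2,2)/3$, which is nonsingular.

Finally, $\mu=X$, $\delta=XW$ and $\ell_3=-W$. Formula \eqref{eq:old} gives the same first two coordinates as $\Seff$, but $S^\circ_3=XW^2$. Hence $\E(S^\circ S^{\circ\mathsf T})=\operatorname{diag}(1,2,3)/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
The $l$th score at $\theta$ is $\nabla_z\log\eta(Z_\theta\mid X)\T(\partial_lR_\theta)\T R_\theta Z_\theta$. The law of $(Z_\theta,X)$ under $\rho_\theta$ is fixed, so the information is finite and continuous, and \eqref{eq:dqm} holds with
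\[
S_l=\ell_U\T A_{UU}U+\ell_U\T A_{UT}T+\ell_T\T A_{TU}U+\ell_T\T A_{TT}T .
\]
The first term is a function of $(U,X)$ and the last is a function of $(T,X)$, so $\Pi_1$ annihilates both. In each middle term, $\Pi_1$ centers both factors given $X$. Since $\int\nabla_z\eta\,dz=0$, the factors $\ell_U$ and $\ell_T$ are already centered. Thus $\Pi_1S_l$ is the sum of the first two terms of \eqref{eq:old}.

As $A$ has trace zero, $S_l\eta=\dv_z(\eta Az)$. Integrating in $z$ gives $\E_XS_l=0$. Put $F(W,X)=\E_{WX}(AZ)_W$ and $F_0(W)=\E_W(AZ)_W$. For smooth compactly supported $\phi$, integration by parts gives
\[
\E_X\{\phi(W)S_l\}=-\E_X\{\nabla\phi(W)\T(AZ)_W\}=-\int\nabla\phi(w)\T F(w,X)\,\eta_3(w)\,dw .
\]
There are no boundary terms in these steps, because for almost every $x$ the vector fields and their divergences are integrable. A second integration by parts, in $w$, shows that $\E_{WX}S_l=\ell_3\T F+\dv_wF$. Averaging the display over $X$ first shows in the same way that $\E_WS_l=\ell_3\T F_0+\dv_wF_0$. Since $F-F_0=A_{WU}\mu+A_{WV}\delta$ and $\mu$ depends only on $X$,
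\[
\Pi_2S_l=\ell_3\T(A_{WU}\mu+A_{WV}\delta)+\dv_w(A_{WV}\delta).
\]
Lemma \ref{lem:span} now gives the formula. In the additive case, $W\indep X$ makes $\delta$ a function of $X$ alone, so the divergence vanishes.
\end{proof}

\end{document}
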